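\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\I}{\mathcal{I}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\scat}{sc}

\begin{document}
\title{A Short Proof of the Hoang--Lendl--Wulf Theorem on Assistance and Interdiction in Interval Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Hoang--Lendl--Wulf Theorem}
\institute{}
\maketitle

\begin{abstract}
In the shrink-expand framework, up to $k$ intervals of an interval graph may be exchanged for prescribed smaller or larger ones.
Hoang, Lendl and Wulf proved that ten interdiction, assistance and most vital nodes problems on interval graphs are solvable in polynomial time. These concern the independence number, the clique number, shortest paths, the scattering number and Hamiltonicity.
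We replace their six algorithms by a single dynamic program, which counts how the intervals meet a set of points on the line. All ten answers can be read from its output.
The proof only needs that an interval and its replacement intersect whenever both are nonempty.
\end{abstract}

\section{Introduction}

An \emph{interdiction problem} asks how far an attacker with a limited budget can worsen the optimum of a network problem. Its basic example is the \emph{most vital nodes problem}, in which the attacker deletes at most $k$ vertices. Diner et al.~\cite{DPPR} asked whether this problem is tractable on interval graphs for the independence number $\alpha$. Hoang, Lendl and Wulf~\cite{HLW} showed that it is, as part of a theorem that covers several parameters and a more general type of modification. This paper gives a short proof of their whole theorem.

\subsection{The Shrink-Expand Framework}

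The input consists of \emph{original} intervals $I_1,\dots,I_n$, \emph{replacement} intervals $I'_1,\dots,I'_n$, and a budget $k\ge0$. Either $I'_j\subseteq I_j$ for all $j$ (\emph{shrinking}), or $I'_j\supseteq I_j$ for all $j$ (\emph{expanding}). Intervals are closed and may be empty. An empty interval represents an isolated vertex.

For $X\subseteq[n]=\set{1,\dots,n}$, let $\I_X$ be the sequence that has $I'_j$ in position $j$ if $j\in X$, and $I_j$ otherwise. Let $G_X$ be its intersection graph. We have to choose $X$ with $|X|\le k$.
\begin{itemize}
\item In the \emph{interdiction problems}, we expand to minimize $\alpha$, shrink to maximize the distance between two terminals, or shrink to destroy all Hamilton cycles.
\item In the \emph{assistance problems}, we expand to maximize the clique number $\omega$ or to minimize the distance, or shrink to maximize $\alpha$ or the scattering number $\scat$.
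\end{itemize}

\subsection{Related Work}

The proof in~\cite{HLW} consists of six algorithms. (We refer to the arXiv version throughout.) Four of them are short. The fifth, for shortest path interdiction, passes to a deletion problem with $k+1$ copies of each replacement, and follows the exact frontier of a breadth-first search. The sixth, for the scattering number, simulates a nondeterministic process that locks, shrinks, deletes and postpones intervals while it maintains the current component.

Lucke and Ries~\cite{LR} later solved the most vital nodes problem for $\alpha$ on the larger class of co-comparability graphs, by a reduction to vertex cuts. We know of no other proof of the full theorem. For a fixed interval graph, the scattering number was computed in polynomial time by Kratsch, Kloks and M\"uller~\cite{KKM}, and in linear time by Broersma et al.~\cite{BFG}.

Several of our ingredients are known. The greedy arguments in Lemmas~\ref{lem:dist} and~\ref{lem:alpha} are the classical packing--covering dualities for points and intervals. The second is applied to the interdiction of $\alpha$ in~\cite{HLW}, and this application is our starting point. The greedy points of the first are the critical points of~\cite{HLW}. Separating an interval graph at points of the line, as in Lemma~\ref{lem:cut}, is standard~\cite{BFG,KKM}. What we add is a common form for these facts, and one algorithm that optimizes over the points and the replacements together.

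\subsection{Our Contribution}

We reprove the following result.

\begin{theorem}[Hoang, Lendl and Wulf~\cite{HLW}]\label{thm:main}
There are polynomial-time algorithms for
\begin{itemize}
\item interdiction of $\alpha$, shortest path and Hamiltonicity in the shrink-expand framework;
\item assistance for $\omega$, $\alpha$, shortest path and the scattering number in the shrink-expand framework;
\item the most vital nodes problem for $\alpha$, shortest path and Hamiltonicity on interval graphs.
\end{itemize}
\end{theorem}

The idea is to write each parameter as an optimum over sets $P$ of points. Let $n_i$ count the intervals that contain exactly $i$ points of $P$, and let $m_i$ count those among them that end at a point of $P$. Table~\ref{tab:formulas} shows that $n_0,n_1,m_0,m_1$ suffice. If we maximize over $X$ we use a maximum formula, and if we minimize we use a minimum formula. Every problem thus becomes a single optimization over pairs $(X,P)$.

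\begin{table}
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|ll}
parameter & optimum over $P$ & subject to\\
\hline
distance (if finite) & $\max\ |P|$ & $P\subseteq[s,t]$, $n_0+n_1=n$\\
distance & $\min\ |P|-1$ & $\min P\le s$, $\max P>t$, $m_1\ge|P|-1$\\
$\alpha$ & $\max\ m_0$ & \\
$\alpha$ & $\min\ |P|+n_0$ & \\
$\omega$ (if at least 2) & $\max\ n_1$ & $|P|=1$\\
$\scat$ & $\max\ m_0+n_0-n$ & $m_0\ge2$
\end{tabular}
\medskip
\caption{The parameters in terms of point sets, with the conventions of Sections~\ref{sec:prelim} and~\ref{sec:profiles}.}
\label{tab:formulas}
\end{table}

The intervals $I_j$ and $I'_j$ share a point unless one is empty, and their contributions to the counts depend only on the four points of $P$ around it. Hence one pass from left to right lists all attainable counts (Lemma~\ref{lem:profiles}). In place of nestedness, the proof uses only the weaker condition
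\begin{equation}\label{eq:overlap}
I_j\cap I'_j\neq\emptyset\quad\text{whenever $I_j$ and $I'_j$ are both nonempty.}
\end{equation}
So the first two items of Theorem~\ref{thm:main} remain true if shrinking, expanding and overlapping shifts are mixed in one instance.

We quote one result, the characterization of hamiltonian interval graphs (Theorem~\ref{thm:dks}), which is used for the same purpose in~\cite{HLW}.

The common algorithm has a running time of high degree. Appendix~\ref{app:time}, which is not needed for Theorem~\ref{thm:main}, treats the running times for nested intervals. It recovers the bounds of~\cite{HLW} for the ten problems (for $\alpha$, with nonempty intervals), and gives $\bigO(kn^3)$ in place of $\bigO(n^4)$ for shortest path interdiction.

\section{Preliminaries}\label{sec:prelim}

We call $a$ the \emph{startpoint} and $b$ the \emph{endpoint} of $[a,b]$. In the most vital nodes problems, the graph is given by nonempty intervals. In the shortest path problems, the input also contains two numbers $s\le t$.

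List the startpoints and endpoints of all nonempty originals and replacements in increasing order, together with $s$ and $t$ if present. In a tie, put startpoints first, then $s$, then $t$, then endpoints. Replace every entry by its position in the list. The entries are now distinct integers in $[N]$, where $N:=4n+2$. Next, replace every interval $[a,b]$ by the half-open interval $[a,b)$, whose endpoint is still $b$. Neither step changes which intervals intersect, or which contain $s$ or $t$.

From now on, all intervals have this form. Since no interval starts at an endpoint, \emph{an interval that contains the endpoint of another one intersects it}.

\section{Profiles}\label{sec:profiles}

Let $X\subseteq[n]$ and $P\subseteq[N]$. An interval \emph{ends in $P$} if it is empty or its endpoint belongs to $P$. For $i\in\set{0,1}$, define
\begin{align*}
n_i&:=\text{the number of intervals of $\I_X$ with exactly $i$ points of $P$},\\
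m_i&:=\text{the number of these intervals that end in $P$}.
\end{align*}
The \emph{profile} of $(X,P)$ is the tuple
\[(\min P,\ \max P,\ |P|,\ |X|,\ n_0,\ n_1,\ m_0,\ m_1),\]
where $\min P:=N+1$ and $\max P:=0$ if $P=\emptyset$. It is \emph{feasible} if $|X|\le k$.

\begin{lemma}\label{lem:profiles}
Under condition~\eqref{eq:overlap}, all profiles can be listed in polynomial time, each with a pair $(X,P)$ that attains it.
\end{lemma}

\begin{proof}
By~\eqref{eq:overlap}, we can choose for every $j$ an \emph{anchor} $p_j\in[N]$ that lies in each nonempty member of $\set{I_j,I'_j}$. Let $\tau(J,P)\in\set{0,1}^4$ be the contribution of an interval $J$ to $(n_0,n_1,m_0,m_1)$. It is zero if $J$ contains two points of $P$.

Write $P=\set{x_1<\dots<x_r}$, and put $x_{-1}=x_0=0$ and $x_{r+1}=x_{r+2}=N+1$. For every $j$ there is a unique $i\in\set{0,\dots,r}$ with $x_i<p_j\le x_{i+1}$. With $Q=\set{x_{i-1},x_i,x_{i+1},x_{i+2}}$, we claim that
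\begin{equation}\label{eq:local}
\tau(J,P)=\tau(J,Q)\qquad\text{for }J\in\set{I_j,I'_j}.
\end{equation}
This is clear if $J$ is empty, or if $J=[a,b)$ and $[a,b]$ contains no point of $P\setminus Q$. If $[a,b]$ contains such a point to the left of $Q$, then $J$ contains $x_{i-1}$ and $x_i$, because $p_j\in J$. If it contains one to the right of $Q$, then $J$ contains $x_{i+1}$ and $x_{i+2}$. In either case $J$ contains two points of $P\cap Q$, and both sides of~\eqref{eq:local} are zero.

We build a digraph on the triples in $\set{0,\dots,N+1}^3$, and label its arcs by increments of $(|P|,|X|,n_0,n_1,m_0,m_1)$. For all $w\le x<y\le z$, join $(w,x,y)$ to $(x,y,z)$ by a chain of steps through new vertices. The first step is one arc, which adds $1$ to $|P|$ if $y\le N$. Then comes one step for each $j$ with $x<p_j\le y$. It consists of two parallel arcs, labeled
\[\bigl(0,\,0,\,\tau(I_j,\set{w,x,y,z})\bigr)\quad\text{and}\quad\bigl(0,\,1,\,\tau(I'_j,\set{w,x,y,z})\bigr).\]
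The middle entry of the triple increases along each chain, so the digraph is acyclic.

Consider a path from $(0,0,u)$ to $(v,N+1,N+1)$. Its middle entries other than $0$ and $N+1$ form a set $P$ with $\min P=u$ and $\max P=v$. It passes exactly one step for each $j$, and the arc taken there decides whether $j\in X$. Every pair $(X,P)$ arises in this way. By~\eqref{eq:local}, the labels on the path add up to the last six entries of the profile of $(X,P)$.

For each $u$, go through the vertices in topological order, and store at each vertex the label sums of all paths from $(0,0,u)$ to it, with one path per sum. The digraph has polynomial size and all sums lie in $\set{0,\dots,N}^6$, so this takes polynomial time.
\qed\end{proof}

It remains to prove the formulas of Table~\ref{tab:formulas}. In the next three lemmas, $X$ is fixed and ``interval'' means a member of $\I_X$.

\section{Shortest Path}\label{sec:dist}

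We use the formulation of~\cite{HLW}. A \emph{walk} is a sequence of intervals in which consecutive members intersect, the first contains $s$, and the last contains $t$. Let $\dist_X$ be the least number of intervals in a walk, or $\infty$ if there is no walk.

This includes the version with two terminal vertices. If their intervals are nonempty and disjoint, we remove them before the normalization of Section~\ref{sec:prelim}, and let $[s,t]$ be the gap between them. Their distance is then $\dist_X+1$. The other cases are trivial. If the terminals themselves may be replaced, we try all four choices.

Call $P$ \emph{sparse} if $P\subseteq[s,t]$ and $n_0+n_1=n$. Call $P$ \emph{linked} if $\min P\le s$, $\max P>t$ and $m_1\ge|P|-1$. Both properties can be read from the profile.

\begin{lemma}\label{lem:dist}
We have $\dist_X\ge|P|$ for sparse $P$, and $\dist_X\le|P|-1$ for linked $P$. If some integer of $[s,t]$ lies in no interval, then $\dist_X=\infty$. Otherwise both bounds are attained.
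\end{lemma}

\begin{proof}
A walk covers $[s,t]$. This gives the statement about $\infty$, and also the first bound, since no interval contains two points of a sparse set.

Let $P=\set{x_1<\dots<x_r}$ be linked. An interval counted by $m_1$ has some endpoint $x_i$ with $i\ge2$, and contains $x_{i-1}$. Endpoints are distinct and $m_1\ge r-1$, so there is such an interval for each $i=2,\dots,r$. Consecutive ones intersect, and together they cover $[x_1,x_r)\supseteq[s,t]$. Hence $\dist_X\le r-1$.

Now let every integer of $[s,t]$ be covered. Put $y_0=s$. As long as $y_i\le t$, let $y_{i+1}$ be the largest endpoint of an interval that contains $y_i$. This stops at some $y_d>t$. No interval contains both $y_i$ and $y_{i+1}$, so none contains two of these points. Thus $\set{y_0,\dots,y_{d-1}}$ is sparse, and the $d$ intervals just used show that $\set{y_0,\dots,y_d}$ is linked. Both bounds equal $d$.
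\qed\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main} for shortest path.}
The optimum of the assistance problem is the least $|P|-1$ in a feasible linked profile, or $\infty$ if there is none. The optimum of the interdiction problem is $\infty$ if some feasible sparse profile has $|P|=1$ and $n_0=n$. Otherwise it is the largest $|P|$ in a feasible sparse profile. The most vital nodes problem is the case in which all replacements are empty.
\qed

\section{Independence Number and Maximum Clique Size}\label{sec:alpha}

\begin{lemma}\label{lem:alpha}
We have $\alpha(G_X)=\max_P m_0=\min_P\,(|P|+n_0)$.
\end{lemma}

\begin{proof}
If two intervals intersect, one contains the endpoint of the other. Hence the intervals counted by $m_0$ are pairwise disjoint. In an independent set, at most $|P|$ intervals meet $P$. Therefore $m_0\le\alpha(G_X)\le|P|+n_0$ for every $P$.

Let $e$ intervals be empty. Among the others, repeatedly select one with the smallest endpoint $b$, and discard all that contain $b-1$, including the selected one. All remaining intervals start after $b$. Let $b_1,\dots,b_r$ be the selected endpoints. Then $P=\set{b_1,\dots,b_r}$ gives $m_0\ge r+e$, and $P=\set{b_1-1,\dots,b_r-1}$ gives $|P|+n_0=r+e$.
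\qed\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main} for $\alpha$ and $\omega$.}
For $\alpha$, assistance maximizes $m_0$ and interdiction minimizes $|P|+n_0$ over the feasible profiles. For the most vital nodes problem we may assume $k<n$. Let every replacement contain all the originals. Then $\alpha(G_X)=\alpha(G_\emptyset-X)$ whenever $|X|\le k$, so this is a case of interdiction.

The intervals of a clique of size at least two all contain the largest of their startpoints. Hence the optimum of the assistance problem for $\omega$ is the largest value of $\max\set{1,n_1}$ in a feasible profile with $|P|=1$.
\qed

\section{Scattering Number and Hamiltonicity}\label{sec:scat}

Write $c(G)$ for the number of components of $G$. The \emph{scattering number} $\scat(G)$ is the maximum of $c(G-S)-|S|$ over the vertex sets $S$ with $c(G-S)\ge2$. Here and below, a maximum without candidates is $-\infty$.

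\begin{theorem}[Deogun, Kratsch and Steiner~\cite{DKS}; see also~\cite{BFG}]\label{thm:dks}
An interval graph $G$ with at least three vertices is hamiltonian if and only if $\scat(G)\le0$. For $q\ge1$, the vertices of an interval graph $G$ can be covered by at most $q$ disjoint paths if and only if $\scat(G)\le q$.
\end{theorem}

\begin{lemma}\label{lem:cut}
Let $g$ and $q$ be integers. There is a vertex set $S$ with $c(G_X-S)\ge g$ and $|S|\le q$ if and only if there is a set $P$ with $m_0\ge g$ and $n-n_0\le q$.
\end{lemma}

\begin{proof}
Given $P$, let $S$ consist of the $n-n_0$ intervals that meet $P$. The intervals counted by $m_0$ lie in different components of $G_X-S$. Indeed, the empty ones are isolated. Two nonempty ones, with endpoints $b<b'$, lie on different sides of the point $b\in P$, and no interval of $G_X-S$ contains this point.

Given $S$, let $P$ consist of the largest endpoint of each component of $G_X-S$ that is not an empty interval. No interval of $G_X-S$ contains such a point, since it would belong to that component and have a larger endpoint. Hence $n-n_0\le|S|$, and every component has an interval counted by $m_0$.
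\qed\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main} for the scattering number and Hamiltonicity.}
Lemma~\ref{lem:cut} gives
\[\scat(G_X)=\max\set{m_0+n_0-n: P\subseteq[N],\ m_0\ge2}.\]
Maximizing over the feasible profiles solves the assistance problem for the scattering number. By Theorem~\ref{thm:dks}, for $n\ge3$, the interdictor can destroy Hamiltonicity exactly if this maximum is positive. Graphs with fewer than three vertices have no Hamilton cycle.

For the most vital nodes problem on $G=G_\emptyset$, we may therefore assume $k\le n-3$. We have to maximize $\scat(G-Y)$ over the sets $Y$ with $|Y|\le k$. Let $S$ be the union of $Y$ and the set removed in the definition of $\scat(G-Y)$. For a given $S$, it is best to put $\min\set{k,|S|}$ of its vertices into $Y$. (A similar count appears in~\cite{BFG}.) By Lemma~\ref{lem:cut},
\begin{equation}\label{eq:mvn}
\begin{aligned}
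\max_{|Y|\le k}\scat(G-Y)&=\max_{S:\ c(G-S)\ge2}\bigl(c(G-S)-\max\set{0,|S|-k}\bigr)\\
&=\max_{P:\ m_0\ge2}\bigl(m_0-\max\set{0,n-n_0-k}\bigr).
\end{aligned}
\end{equation}
We read this value from the profiles with $|X|=0$, taking $I'_j=I_j$, and test whether it is positive. An optimal $Y$ consists of any $k$ of the intervals that meet an optimal $P$, or of all of them if there are fewer.
\qed

\medskip
This completes the proof of Theorem~\ref{thm:main}. By Theorem~\ref{thm:dks}, the same two maxima solve the corresponding problems for Hamilton paths and path covers.

\begin{remark}
In Section~6.3 of the arXiv version of~\cite{HLW}, the left side of~\eqref{eq:mvn} is instead claimed to equal $\max_{|X|\le k}\scat(G_X)-k$, with all replacements empty. This fails for $K_6$ minus an edge and $k=1$: the left side is $-1$, while isolating a vertex gives scattering number at least $2$. Formula~\eqref{eq:mvn} replaces that step.
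\end{remark}

\section{Conclusion}

All parts of Theorem~\ref{thm:main} follow from one list of profiles, and nestedness can be relaxed to condition~\eqref{eq:overlap}. Some such condition is needed: for arbitrary replacements and $k=n$, maximizing $\alpha(G_X)$ is job interval selection with two intervals per job, which is NP-hard~\cite{Spi}. Our method does not settle the interdiction problem for the scattering number, left open in~\cite{HLW}, because we have no minimum formula for this parameter.

\appendix

\section{Running Times}\label{app:time}

A single problem does not need the whole profile. Parts (a) and (b) below specialize our approach to the two difficult cases. Parts (c) and (d) are the four short algorithms of~\cite{HLW}, which we include for completeness.

\begin{theorem}
In the shrink-expand framework, let $1\le k\le n$, and let the startpoints and endpoints be given in sorted order. The following running times are achievable.
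\begin{itemize}
\item[(a)] $\bigO(kn^3)$ for scattering number assistance, and for the interdiction and most vital nodes problems for Hamiltonicity.
\item[(b)] $\bigO(kn^3)$ for the interdiction and most vital nodes problems for shortest path.
\item[(c)] $\bigO(kn)$ for shortest path assistance, and $\bigO(n)$ for clique number assistance.
\item[(d)] If no interval is empty, $\bigO(kn^2)$ for the interdiction and most vital nodes problems for $\alpha$, and $\bigO(kn)$ for the assistance problem for $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
In Section~\ref{sec:prelim}, break the remaining ties so that all pairs stay nested. Suppose that each of the $M$ arcs of an acyclic digraph has a value and a nonnegative integer cost. A path of optimal value and cost at most $k$, between given sets of vertices, is found in time $\bigO(kM)$ by storing the best value for each vertex and each cost. So it suffices to describe the digraphs.

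(a) Let $x<p_j\le y$, where $x$ and $y$ are consecutive in $P\cup\set{0,N+1}$. A nonempty $J\in\set{I_j,I'_j}$ misses $P$ exactly if it misses $x$ and $y$. In that case, it ends in $P$ exactly if its endpoint is $y$. Its contribution to $n_0$ and $m_0$ thus depends only on $x$ and $y$. We can therefore build the digraph of Lemma~\ref{lem:profiles} on single points instead of triples, with one chain for each $x<y$. It has $\bigO(n^3)$ arcs. The cost of an arc is its contribution to $|X|$, and its value is its contribution to $m_0+n_0$. Three copies of each vertex keep track of $\min\set{m_0,2}$. This gives $\max_{|X|\le k}\scat(G_X)$, and with budget zero it gives $\scat(G_\emptyset)$. The value of~\eqref{eq:mvn} is positive exactly if $\scat(G_\emptyset)+k>0$.

(b) The optimum is $\infty$ exactly if some integer of $[s,t]$ lies in no replacement and in at most $k$ originals. Otherwise, by Lemma~\ref{lem:dist}, we seek a largest set $P$ of integers in $[s,t]$ such that no replacement, and at most $k$ originals, contain two of its points. Take as vertices the pairs $w<x$ of integers in $\set{0}\cup[s,t]$. Draw an arc of value $1$ from $(w,x)$ to $(x,y)$ unless a replacement contains both $x$ and $y$. Its cost is the number of originals that contain $x$ and $y$ but not $w$.

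A path starting at a vertex $(0,x)$ lists a set $P$. It pays once for each original with two or more points of $P$, namely at the first two. There are $\bigO(n^3)$ arcs. In time $\bigO(n^3)$ we compute, for all $x<y$, the number $C(x,y)$ of originals that contain both points, and whether a replacement does. The cost of the arc above is then $C(x,y)-C(w,y)$.

(c) From each integer $x\in[s,t]$, draw an arc of cost $0$ to the largest endpoint of an original containing $x$, and an arc of cost $1$ to the largest endpoint of a replacement containing $x$, when these exist. Prefix maxima give all arcs in time $\bigO(n)$. We seek a path with fewest arcs from $s$ to a point beyond $t$. Such a path yields a walk once its replacements are made. Conversely, given a walk in $\I_X$, start at $s$, and from each point follow the arc of the same kind as an interval of the walk containing that point. This leads to or past the endpoint of that interval, so no interval is used twice.

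For $\omega$, suppose that $x$ lies in $h(x)$ originals and $h'(x)$ replacements. Then at most $\min\set{h(x)+k,h'(x)}$ intervals can be made to contain $x$, and this is attainable. One sweep maximizes this number.

(d) Without empty intervals, the proof of Lemma~\ref{lem:alpha} attains the minimum with $n_0=0$. For interdiction we thus seek a smallest $P$ that meets all replacements and misses at most $k$ originals. For $0\le x<y\le N+1$, draw an arc from $x$ to $y$ unless a replacement lies strictly between them. Its cost is the number of originals strictly between them. Two-dimensional prefix sums give all arcs in time $\bigO(n^2)$. We seek a path with fewest arcs from $0$ to $N+1$.

For assistance, draw the arcs $(x,x+1)$ with cost and value $0$. For each interval $[a,b)$, draw an arc $(a,b)$ of value $1$, with cost $0$ for an original and cost $1$ for a replacement. The paths from $1$ to $N$ correspond to the families of pairwise disjoint intervals, and no such family contains both $I_j$ and $I'_j$. We seek a path of largest value.
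\qed\end{proof}

\end{document}
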